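# Online multi-layer FDR control with optimal loss of power

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypotheses that arrive in a stream are often grouped in several ways at once, and each grouping, or layer, needs its own error guarantee. Wang and Dai (2025) proved that multi-layer α-investing controls the modified false discovery rate (mFDR) in each of $M$ layers. They named the loss of power as $M$ grows as an open challenge. We give α-investing procedures that control the expected maximum of the false discovery proportion over all times and all layers. We then determine, up to constants, how many true discoveries among $T$ hypotheses must be lost relative to a single-layer benchmark, in a two-groups model with tail exponent $\beta$. For groups of bounded size the answer is $\min\{T,\sqrt T+T^\beta+\log M\}$, so the layers cost only an additive $\log M$ discoveries. For arbitrary partitions the cost is polynomial in $M$, and we find its order too. The lower bounds also hold for offline procedures.

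## 1 Introduction

A screening campaign tests candidates one after another and decides at once which to follow up. Each candidate has several attributes, such as a payload, a carrier and a cell line. The final report lists successful candidates, but also successful payloads and carriers. A low error rate on one list says little about the others, so each list needs its own guarantee. The experimenter then needs to know how many discoveries these guarantees will cost.

Formally, there are $M$ partitions of the stream, called layers. A group is discovered when one of its members is rejected, and $\mathrm{FDP}^m(t)$ is the false discovery proportion among the groups of layer $m$ discovered by time $t$. We study *layerwise* control, $\max_m\mathbb E\sup_t\mathrm{FDP}^m(t)\le\alpha$, and the stronger *worst-layer* control, $\mathbb E\max_m\sup_t\mathrm{FDP}^m(t)\le\alpha$. Both imply false discovery rate (FDR) control in every layer at every stopping time.

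For one layer, Foster and Stine (2008) introduced α-investing, which controls the mFDR. LORD (Javanmard and Montanari, 2018) and SAFFRON (Ramdas et al., 2018) control the FDR at fixed times under independence and a monotonicity condition. SupLORD (Xu and Ramdas, 2022) controls $\mathbb E\sup_t\mathrm{FDP}(t)$ without those conditions. It uses a bound of Katsevich and Ramdas (2020) that loses a constant factor, which the envelopes of Meah et al. (2024) remove asymptotically. Xu et al. (2026) improve LOND-type rules for the same criterion under arbitrary dependence, and Hao et al. (2026) study regret in single-layer online testing.

For several layers, the p-filter (Barber and Ramdas, 2017) treats the offline problem. The closest work to ours is Wang and Dai (2025), who posed the online problem and gave three procedures. Their α-investing rule controls the mFDR in each layer. Their LORD rule also controls the FDR at the $k$th discovery, but not at fixed times (Section 5). Their LOND rule controls the FDR, but its levels average to zero when the individual hypotheses form a layer. We know of no earlier power guarantee or lower bound for the online multi-layer problem.

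Our contributions are the following.

- For arbitrary partitions, we give an α-investing procedure that keeps the mFDR guarantee of Wang and Dai and adds layerwise or worst-layer control.
- For groups of bounded size, we introduce refunds of wealth within groups. They reduce the cost of $M$ layers to an additive $\log M$ discoveries.
- We prove matching lower bounds. The minimax number of lost true discoveries has the order of the smaller of $T$ and the entry in Table 1.

| Partitions | Layerwise control | Worst-layer control |
|---|---|---|
| Arbitrary | $\sqrt{MT}+M^{1-\beta}T^\beta$ | $\sqrt{MT\log(eM)}+MT^\beta$ |
| Groups of size at most $d$, for fixed $d\ge2$ | $\sqrt T+T^\beta+\log M$ | $\sqrt T+T^\beta+\log M$ |

*Table 1. The cost of $M$ layers over $T$ hypotheses.*

Section 2 sets up the problem and Section 3 gives the algorithms. Section 4 states the results, whose proofs are in Web Appendix A. Section 5 gives the example for multi-layer LORD, and Section 6 discusses limitations.

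## 2 Model Framework

We use the setting of Wang and Dai (2025). Hypothesis $t$ has a label $\theta_t$, equal to $0$ if it is null and $1$ otherwise. Its p-value $p_t$ is adapted to a filtration $(\mathcal F_t)$. The labels and the $M$ partitions of $\mathbb N$ are nonrandom, but the groups containing $t$ are revealed only at time $t$. Our procedures choose an $\mathcal F_{t-1}$-measurable level $a_t\in[0,1/2]$ and make the decision $\delta_t=\mathbf 1\{p_t<a_t\}$.

Layer $m$ is *pending* at time $t$, written $I_t^m=1$, if no earlier member of the group of $t$ in that layer has been rejected. Otherwise $I_t^m=0$. The number of discovered groups is $R^m(t)=\sum_{s\le t}I_s^m\delta_s$. Let $V^m(t)$ count the discovered groups whose members in $[t]=\{1,\dots,t\}$ are all null. Define
$$\mathrm{FDP}^m(t)=\frac{V^m(t)}{R^m(t)\vee1},\qquad Y^m=\sup_t\mathrm{FDP}^m(t),\qquad \mathrm{mFDR}_1^m(t)=\frac{\mathbb EV^m(t)}{\mathbb ER^m(t)+1}.$$
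If the stream ends at time $T$, the supremum is over $t\le T$.

Fix $\alpha\in(0,1/4]$. For an integer $K\ge1$, our error criterion is
$$\mathbb E\max_{m\in\mathcal S}Y^m\le\alpha\quad\text{for every set }\mathcal S\text{ of at most }K\text{ layers}.\tag{1}$$
Layerwise control is the case $K=1$, and worst-layer control is the case $K=M$.

## 3 Algorithms

### 3.1 Proposed levels and guard accounts

The algorithms take tuning constants $\beta\in(0,1)$, $c_0\in(0,1/2]$ and $\epsilon\in(0,\alpha/8]$. Put
$$\alpha_0=\alpha-3\epsilon,\qquad\gamma=\frac{\beta}{1-\beta},\qquad\underline a=\Big(\frac{\alpha c_0}2\Big)^{1+\gamma},\qquad\kappa=\Big(\frac{c_0}{1+\gamma2^{1+\gamma}}\Big)^{1+\gamma}.$$
As in SAFFRON, only large p-values are charged. The charge at time $t$ is
$$\phi_t=a_t\chi_t\in[0,1],\qquad\chi_t=2\cdot\mathbf 1\{p_t>1/2\}.$$

Let $\widehat G_t$ be the empirical distribution function of $p_1,\dots,p_{t-1}$, with $\widehat G_1=0$. Put $\widehat Q_t(a)=\alpha\widehat G_t(a)-2a\{1-\widehat G_t(1/2)\}$ and $\lambda_t=\sqrt{\log(2M)/t}$. The *proposed level* is a cautious version of the threshold of Storey et al. (2004):
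$$b_t=\max\Big(\{\underline a\}\cup\{a\in[0,1/2]:\widehat Q_t(a)\ge4\epsilon+2\lambda_t\}\Big).\tag{2}$$

When wealth is low, tests are paid for by a *guard account*. This is a LORD-type budget that is renewed after each rejection. It has parameters $\nu\in(0,\alpha/4]$ and $\rho\in(0,1)$, and works in rounds. Round $k$ starts with the balance
$$w=\psi_k=\frac\nu8\,\rho^{1/\lceil\nu k\rceil}.$$
A test that uses the account must have level at most the *cap* $\kappa w^{1+\gamma}$, which is at most $w/2$. A rejection ends the round. Otherwise $w$ decreases by $a_t$. Hence the levels used in round $k$ sum to at most $\psi_k$.

### 3.2 Multi-layer α-investing with reserves

Each layer builds a reserve $h$ of wealth before it spends any.

> **Algorithm 1** (arbitrary partitions; parameters $h,\nu,\rho$).
>
> Give each layer a wealth $W^m=0$ and its own guard account. At each time $t$:
>
> 1. Call a pending layer *guarded* if $W^m<h+1$.
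> 2. Test at level $a_t$, the minimum of $b_t$ and the caps of the guarded layers.
> 3. In each guarded layer, update the guard account and add $\nu\delta_t$ to $W^m$.
> 4. In each other pending layer, add $\alpha_0\delta_t-\phi_t$ to $W^m$.

**Remark:** Each layer pays only for the level actually used. In the model of Section 4, lower levels yield more discoveries per unit of wealth. A layer that lowers the level therefore does not drain the others.

### 3.3 Multi-layer α-investing with refunds

Suppose now that the stream has length $T$ and all groups have at most $d$ members. We use one guard account for all layers, and we set $M=1$ in the definition of $\lambda_t$. Let $N_t=1$ if test $t$ is a *full* test, as defined in Algorithm 2, and $N_t=0$ otherwise. Let $D(t)$ count the rejections made with the guard account up to time $t$.

Fix a layer $m$. Write $s^+$ for the next member of the group of $s$, with $s^+=\infty$ if there is none. Define
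$$\mathcal J^m(t)=\{s:s^+\le t,\ N_s=I_s^m=1\},\qquad\mathcal O^m(t)=\{s\le t:N_s=1,\ I_s^m=0\},$$
and $x^m(t)=|\mathcal J^m(t)|+|\mathcal O^m(t)|$. The net charge of layer $m$ is
$$\widehat V^m(t)=\sum_{s\le t}N_sI_s^m\phi_s-\sum_{s\in\mathcal J^m(t)}\phi_s(1-\chi_{s^+}).$$
In words, the charge of $s$ is refunded if $p_{s^+}\le1/2$ and doubled otherwise. On average this gains nothing when $s^+$ is null, but it returns wealth when $s^+$ carries signal. The wealths are
$$W^0(t)=\sum_{s\le t}N_s(\alpha_0\delta_s-\phi_s)+\nu D(t),$$
$$W^m(t)=\alpha_0R^m(t)-\widehat V^m(t)-\nu\{D(t)+x^m(t)\},\qquad m=1,\dots,M.$$

> **Algorithm 2** (groups of size at most $d$).
>
> Set $\nu=\underline a^2/(4d)$ and take $\epsilon\le\nu/8$. Set $\rho=\epsilon$, $L=\log(4MT/\epsilon)$ and $h=256d/\epsilon+19L/\nu$. At each time $t\le T$:
>
> 1. If an earlier test was full and some pending layer has $W^m(t-1)<h$, set $a_t=0$.
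> 2. Otherwise, if $W^0(t-1)\ge3h+1$ and all layers have $W^m(t-1)\ge2h$, make a full test at level $a_t=b_t$.
> 3. Otherwise, use the guard account, with $a_t$ the minimum of $b_t$ and the cap.

## 4 Theoretical Results

Error control requires one assumption.

**Assumption 1.** If $\theta_t=0$, then $\mathbb P(p_t\le u\mid\mathcal F_{t-1})\le u$ for all $u\in[0,1]$.

**Remark:** The non-null p-values are unrestricted. If $\chi_t$ is replaced by $1$, the proof of Theorem 1 needs only $\mathbb P(\delta_t=1\mid\mathcal F_{t-1})\le a_t$ for null $t$. This is the null part of Assumption 1 of Wang and Dai (2025).

**Theorem 1.** *Under Assumption 1, for any partitions, Algorithm 1 with $\rho=\epsilon/K$ and $h=128\log(eK)/\epsilon$ satisfies (1). It also satisfies $\mathrm{mFDR}^m_1(t)\le\alpha$ for all $m$ and $t$.*

The proof rests on two lemmas. The first uses the peeling technique for martingales, as in Howard et al. (2021) and Meah et al. (2024). For null $s$, put
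$$\xi_s=\delta_s-\phi_s-\mathbb E(\delta_s-\phi_s\mid\mathcal F_{s-1}).$$
Assumption 1 gives $\xi_s\ge\delta_s-\phi_s$.

**Lemma 1.** *Suppose Assumption 1 holds. For predictable $N_s\in\{0,1\}$, let $A(t)=\sum_{s\le t}N_s\phi_s$ and $X(t)=\sum_{s\le t,\,\theta_s=0}N_s\xi_s$. If $0<\sigma\le1/2$ and $\sigma h\ge128$, then*
$$Z=\sup_t\frac{\{X(t)-h-\sigma A(t)\}_+}{h+A(t)}\quad\text{satisfies}\quad\mathbb EZ\le\sigma e^{-\sigma h/64}.$$

**Lemma 2.** *Suppose Assumption 1 holds and a guard account is used at predictable times. Let $D(t)$ count its rejections up to time $t$, and let $D_0(t)$ count the null ones. Then*
$$\mathbb P\{D_0(t)>\nu D(t)\text{ for some }t\}\le\rho,\qquad\mathbb ED_0(t)\le\nu\{\mathbb ED(t)+1\}.$$

To study power we draw the labels at random. The error guarantees then hold conditionally on the labels.

**Assumption 2.** The pairs $(\theta_t,p_t)$ are i.i.d., with $\mathbb P(\theta_t=0)=\pi_0\ge1/2$. Null p-values are uniform, and non-null p-values have a continuous concave distribution function $F$. The marginal distribution function $G(u)=\pi_0u+(1-\pi_0)F(u)$ satisfies $G(u)\ge c_0u^\beta$ on $[0,1]$.

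Beta-uniform mixtures are an example. The algorithms do not know $\pi_0$ or $F$.

Let $\bar\pi=2\{1-G(1/2)\}$, and let $a^*$ be the positive zero of $Q(a)=\alpha G(a)-\bar\pi a$. This is the limiting threshold of the offline adaptive Benjamini–Hochberg procedure with no layers (Storey et al., 2004). If $F(1/2)=1$, it is the oracle threshold of Sun and Cai (2007). We measure lost true discoveries by the regret
$$\mathrm{Reg}(T)=T(1-\pi_0)F(a^*)-\mathbb E\sum_{t\le T}\theta_t\delta_t.$$
Below, $c$ and $C$ are positive constants that depend only on $\alpha,\beta,c_0$ and on any parameter shown as a subscript.

**Theorem 2.** *Under Assumption 2, for any partitions and any $h\ge0$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le C_\nu\big\{\epsilon T+M(h+\epsilon^{-1}+\rho^{-\gamma})\big\}.\tag{3}$$
*Let $r_K=\sqrt{MT\log(eK)}+M^{1-\beta}(KT)^\beta$. With the parameters of Theorem 1, $\nu=\alpha/4$ and $\epsilon=\min\{\alpha/8,r_K/T\}$, we have $\mathrm{Reg}(T)\le C\min\{T,r_K\}$.*

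For fixed $\epsilon$, (3) bounds the long-run loss per test by $C_\nu\epsilon$, whatever the number of layers. For bounded groups, refunds reduce the dependence on $M$ from polynomial to logarithmic.

**Theorem 3.** *Suppose all groups have at most $d$ members. Under Assumption 1, Algorithm 2 has worst-layer control. Under Assumption 2, with $\epsilon=\min\{\nu/8,\,T^{-1/2}+T^{\beta-1}\}$,*
$$\mathrm{Reg}(T)\le C_d\big(\sqrt T+T^\beta+\log M\big).$$

These rates cannot be improved. In the next theorem a procedure may be randomized, may know the distribution, and may see all $T$ p-values before deciding. Its error guarantee is required for each fixed label vector.

**Theorem 4.** *There are a distribution satisfying Assumption 2 and a constant $T_0$ with the following property. For all $T\ge T_0$ and $M\ge1$, and each case below, there are $M$ partitions for which every procedure with the stated control has $\mathrm{Reg}(T)\ge c\min\{T,r\}$.*

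*(i) Layerwise control: $r=\sqrt{MT}+M^{1-\beta}T^\beta$.*

*(ii) Worst-layer control: $r=\sqrt{MT\log(eM)}+MT^\beta$.*

*(iii) Layerwise control, with all groups of size at most two: $r=\sqrt T+T^\beta+\log M$.*

*In (iii), the bound with $r=\log M$ needs only $\mathbb E\,\mathrm{FDP}^m(T)\le\alpha$ for each $m$.*

Theorems 1–4 establish Table 1. For arbitrary partitions, regret $o(T)$ is attainable with layerwise control if and only if $M=o(T)$. With worst-layer control the condition is $M=o(T^{1-\beta})$. For bounded groups it is $\log M=o(T)$ under either criterion.

## 5 Numerical Example

An exact calculation shows that the multi-layer LORD rule of Wang and Dai (2025) can exceed the FDR level at a fixed time, even with independent p-values. With one layer, the rule uses a sequence $(\omega_j)$ summing to $\alpha$ and a counter $j$ that starts at $1$. When the layer is pending, it rejects if $p_t<\omega_j$. It then resets $j$ to $1$ after a rejection and increases $j$ by one otherwise.

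Take $\omega_1>\omega_2>\dots>0$. Let $\{2,4\}$ be a group and let all other groups be singletons. Hypothesis 1 is null. Hypotheses 2, 3 and 4 are non-null, with p-values $\omega_2$, $1$ and $0$. Then come $n$ repetitions of a null followed by a non-null with p-value $\omega_3$. The null p-values are independent and uniform.

If hypothesis 1 is accepted, the counter is reset at time 4. Every later non-null is then rejected, and every later null is tested at level $\omega_1$. The FDP tends to $\omega_1/(1+\omega_1)$ as $n\to\infty$.

If hypothesis 1 is rejected, so is hypothesis 2, and there is no reset at time 4. With probability at least $1-(\alpha-\omega_1)$ no further group is discovered, and the FDP stays at $1/2$.

Letting $n\to\infty$ and then $\omega_1\to\alpha$, the FDR tends to
$$\frac\alpha2+\frac{\alpha(1-\alpha)}{1+\alpha}>\alpha.$$
At $\alpha=0.1$ this is about $0.132$.

## 6 Discussion

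Online multi-layer testing can have FDR control uniformly over time and layers while matching the single-layer benchmark to first order. Table 1 gives the order of the remaining loss. For bounded groups, up to $\exp(\sqrt T)$ layers cost no more, in order, than one.

The results have limits. The constants were chosen for short proofs, so the procedures are conservative on short streams, and we report no simulations. The optimal tuning uses $T$, $\beta$ and $c_0$. The power theory assumes that signals fall independently of the groups and that $G$ has a polynomial lower bound. It therefore does not cover clustered signals or a fixed Gaussian shift, although the error guarantees do. Finally, we have not determined how the cost depends on a growing group size $d$.

## Web Appendix A: Technical Proof

We write $\mathbb E_{s-1}$ for expectation given $\mathcal F_{s-1}$. In the power proofs, the filtration is the one generated by the p-values.

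### Proof of Lemma 1

Fix a null $s$ and put $\mu=\mathbb E_{s-1}\phi_s$. Then $\mathbb E_{s-1}\delta_s\le a_s\le\mu$, so $\mathbb E_{s-1}\xi_s^2\le\mathbb E_{s-1}(\delta_s+\phi_s^2)\le2\mu$. For $0<u\le1/8$, the variable $z=u\xi_s-8u^2\phi_s$ is at most $1$. Hence $e^z\le1+z+z^2$, and
$$\mathbb E_{s-1}e^z\le1-8u^2\mu+4u^2\mu+128u^4\mu\le1.$$
Non-null tests leave $X$ unchanged and can only increase $A$. Thus $\exp\{uX(t)-8u^2A(t)\}$ is a nonnegative supermartingale started at $1$.

Let $r=2^jh$ with $j\ge0$, and consider the times at which $h+A(t)\in[r,2r)$. At these times $h+\sigma A(t)\ge y:=h/2+\sigma r$. Since $y\le r$, we may take $u=y/(32r)$. The maximal inequality for nonnegative supermartingales gives, for $z\ge0$,
$$\mathbb P\{X(t)>y+z\text{ at some such time}\}\le e^{16u^2r-u(y+z)}=e^{-y^2/(64r)-uz}.$$
Integrate over $z$ and divide by $r$. These times contribute to $\mathbb EZ$ at most
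$$\frac1{ur}e^{-y^2/(64r)}\le\frac{64}he^{-y^2/(64r)}.$$

With $v=2\sigma r/h$,
$$\frac{y^2}{64r}=\frac{\sigma h}{64}+\frac{\sigma h}{128}\Big(v+\frac1v\Big)\ge\frac{\sigma h}{64}+v+\frac1v.$$
The values of $v$ form a geometric sequence with ratio $2$, so $\sum_je^{-v-1/v}\le2\sum_{i\ge0}e^{-2^i}\le2$. Therefore $\mathbb EZ\le(128/h)e^{-\sigma h/64}\le\sigma e^{-\sigma h/64}$. ∎

### Proof of Lemma 2

Let $E_k$ be the event that round $k$ ends with a null rejection. The levels in round $k$ sum to at most $\psi_k$. So $E_k$ has probability at most $\psi_k$ given the past at the start of the round. It follows that $\mathbb P(\bigcap_{k\in S}E_k)\le\prod_{k\in S}\psi_k$ for every finite set $S$.

If $D_0(t)=j>\nu D(t)$, then at least $j$ of the events $E_k$ with $k\le j/\nu$ occur. For these $k$ we have $\psi_k\le(\nu/8)\rho^{1/j}$. The probability is therefore at most
$$\frac1{j!}\Big(\sum_{k\le j/\nu}\psi_k\Big)^j\le\frac{(j/8)^j}{j!}\,\rho\le(e/8)^j\rho.$$
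Summing over $j\ge1$ proves the first claim. The second holds because the levels used up to time $t$ sum to at most $\nu\{D(t)+1\}$. ∎

### Proof of Theorem 1

Fix a layer and drop its index. Let $N_s=1$ when the layer is pending and not guarded. Define $A,X,Z$ as in Lemma 1 with $\sigma=\epsilon$, and $D,D_0$ as in Lemma 2. The first rejection in a falsely discovered group is null. Hence, at every time,
$$V\le D_0+A+X,\qquad W=\alpha_0(R-D)+\nu D-A.\tag{4}$$

Work on the event that $D_0\le\nu D$ at all times. Before the first test with $N_s=1$, we have $V\le\nu R$. From that test on, $W\ge h$, since such tests start from $W\ge h+1$ and cost at most $1$. In particular $h+A\le R$. Since $2\nu\le\alpha_0$, (4) then gives
$$V\le\alpha_0R-W+X\le\alpha_0R+\epsilon A+Z(h+A)\le(\alpha_0+\epsilon+Z)R.$$

Restoring the index, $Y^m\le\alpha-2\epsilon+Z^m+\mathbf 1_{E^m}$, where $E^m$ is the exceptional event of Lemma 2. The two lemmas give $\mathbb EZ^m\le\epsilon/K$ and $\mathbb P(E^m)\le\epsilon/K$. Summing these terms over at most $K$ layers proves (1).

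For the mFDR, take expectations in (4). Using $\mathbb EX(t)=0$, $W\ge0$ and Lemma 2, we get $\mathbb EV(t)\le\alpha_0\mathbb ER(t)+\nu$. ∎

### Proof of Theorem 2

*Step 1: the proposed levels.* Concavity gives $G(a)\ge a$, so $1/2\le\pi_0\le\bar\pi\le1$. The choice of $\underline a$ gives $G(\underline a)\ge2\underline a/\alpha$. The function $Q$ is concave, with $Q(0)=0$, $Q(\underline a)\ge\underline a$ and $Q(1/2)\le3/16-1/4<0$. Thus $a^*$ is unique and lies in $(\underline a,1/2)$, and $Q(a)\ge\underline a(a^*-a)$ on $[\underline a,a^*]$.

Let $\Delta_t=\sup_u|\widehat G_t(u)-G(u)|$. For $t\ge2$, Massart (1990) gives $\mathbb P(\Delta_t>z)\le2e^{-2(t-1)z^2}$. Hence, for all $t\ge1$,
$$\mathbb P(\Delta_t>z)\le3e^{-tz^2}.\tag{5}$$
In particular, $\eta_t=2(\Delta_t-\lambda_t)_+$ satisfies $\mathbb E\eta_t\le C/(M\sqrt t)$.

We have $|\widehat Q_t-Q|\le2\Delta_t$ on $[0,1/2]$, and we claim that
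$$Q(b_t)\le4\epsilon+2\lambda_t+2\Delta_t,\qquad Q(a)\ge4\epsilon G(a)-\eta_t\quad(0\le a\le b_t).\tag{6}$$
The first bound is trivial if $b_t=1/2$. Otherwise it follows from the maximality of $b_t$ and the continuity of $Q$. The second bound holds at $a=b_t$: use (2) if $b_t>\underline a$, and $G(\underline a)\ge2\underline a/\alpha$ if $b_t=\underline a$. It extends to smaller $a$ because $Q-4\epsilon G$ is concave and vanishes at $0$.

The slope of $F$ on $[\underline a,1]$ is at most $1/\underline a$, so $F(a^*)-F(b_t)\le Q(b_t)_+/\underline a^2$. By (5) and (6),
$$\mathrm{Reg}(T)\le C\big\{\epsilon T+\sqrt{T\log(2M)}\big\}+\mathbb E\,\#\{t\le T:a_t<b_t\}.\tag{7}$$
Whenever $a_t<b_t$, the level equals the cap of some guarded layer. We count these times for one layer and drop its index.

*Step 2: tests at the cap.* During a round, give the account the potential $w^{-\gamma}$, and set it to $0$ when the round ends. A test at level $a\le\kappa w^{1+\gamma}$ rejects with probability $G(a)\ge c_0\kappa^{\beta-1}a/w$. Since $a\le w/2$, the expected change of the potential is at most
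$$\gamma2^{1+\gamma}aw^{-1-\gamma}-G(a)w^{-\gamma}\le-aw^{-1-\gamma}.$$
The right side is never positive, and it equals $-\kappa$ when $a$ is the cap. Given the past at its start, round $k$ therefore has at most $\psi_k^{-\gamma}/\kappa$ tests at the cap in expectation.

Next, $\sum_{k\le n}\psi_k^{-\gamma}\le C_\nu(\rho^{-\gamma}+n)$. Indeed, the factor $\rho^{-\gamma/\lceil\nu k\rceil}$ equals $\rho^{-\gamma}$ for at most $1/\nu$ values of $k$. It is at most $\rho^{-\gamma/2}$ for the at most $\log(1/\rho)/\nu$ values with $2\le\lceil\nu k\rceil\le\log(1/\rho)$. For all other $k$ it is at most $e^\gamma$. Only the rounds $k\le D(T)+1$ start by time $T$. So the expected number of tests at the cap is at most $C_\nu\{\rho^{-\gamma}+\mathbb ED(T)\}$.

*Step 3: the number of rounds.* Define
$$\Lambda(W)=\begin{cases}2/\epsilon+h-W,&W\le h,\\(2/\epsilon)e^{-\epsilon(W-h)/2},&W\ge h.\end{cases}$$
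A rejection made while the layer is guarded lowers $\Lambda$ by at least $\nu/2$, because $\Lambda'\le-1/2$ below $h+2$.

When the layer is pending and not guarded, $W$ stays at least $h$ and changes by $\zeta_t=\alpha_0\delta_t-\phi_t$. By (6),
$$\mathbb E_{t-1}\zeta_t=Q(a_t)-3\epsilon G(a_t)\ge\epsilon G(a_t)-\eta_t.$$
Also $\mathbb E_{t-1}\zeta_t^2\le G(a_t)+a_t\le2G(a_t)$. Using $e^z\le1+z+z^2$, we obtain $\mathbb E_{t-1}e^{-\epsilon\zeta_t/2}\le1+\epsilon\eta_t/2$. So $\Lambda$ rises by at most $\eta_t$ in conditional expectation, whatever level the other layers impose. Since $\Lambda\ge0$,
$$\frac\nu2\,\mathbb ED(T)\le\Lambda(0)+\sum_{t\le T}\mathbb E\eta_t\le h+\frac2\epsilon+\frac{C\sqrt T}M.$$

Sum over the layers and insert the result in (7). Since $\sqrt{T\log(2M)}\le C(\epsilon T+M/\epsilon)$, this proves (3).

If $r_K/T>\alpha/8$, the last claim follows from $\mathrm{Reg}(T)\le T$. Otherwise $\epsilon T=r_K$, and both $M\log(eK)/\epsilon$ and $M(K/\epsilon)^\gamma$ are at most $r_K$. ∎

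### Proof of Theorem 3

We use the following bound. Let $\Sigma$ be a sum of adapted terms over a predictably selected subset of $[T]$, of random size $n$. Suppose each selected term has nonpositive conditional mean and lies in a predictable interval of length $2$. Hoeffding's lemma gives $\mathbb E\exp(\nu\Sigma-\nu^2n/2)\le1$, so
$$\mathbb P(\Sigma>\nu n/2+L/\nu)\le e^{-L}.\tag{8}$$
When $m$ and $t$ are fixed we drop them from the notation. The partitions are nonrandom, so the events $s\in\mathcal J$ and $s\in\mathcal O$ belong to $\mathcal F_{s-1}$.

*Error control.* Let $\mathcal N$ be the set of null $s\le t$ such that either $s^+>t$ or $s^+$ is null. This set is nonrandom. It contains the first rejection of every group counted by $V^m(t)$, so
$$V^m\le D_0+\sum_{s\in\mathcal N}N_sI_s\delta_s.$$
Each $s$ makes a nonnegative net contribution to $\widehat V^m$. Keep only the contributions of $s\in\mathcal N$. With $X$ as in Lemma 1,
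$$\sum_{s\in\mathcal N}N_sI_s\delta_s-\widehat V^m\le\sum_{s\in\mathcal N}N_sI_s\xi_s+\Sigma_2=X+\Sigma_1+\Sigma_2,$$
where
$$\Sigma_1=-\sum_{s\in\mathcal O\cup(\mathcal J\setminus\mathcal N),\ \theta_s=0}\xi_s,\qquad\Sigma_2=\sum_{s\in\mathcal J\cap\mathcal N}\phi_s(1-\chi_{s^+}).$$
The process $X$ is the same for all layers, so only $\Sigma_1$ and $\Sigma_2$ need a union bound. Each has at most $x^m$ terms. Bound (8) applies to both, once the terms of $\Sigma_2$ are indexed by the null times $s^+$.

Combine this with Lemma 2. Outside an event of probability $2MTe^{-L}+\rho=3\epsilon/2$, for all $m$ and $t$ we have $D_0\le\nu D$ and
$$V^m\le\nu D+\widehat V^m+X+\nu x^m+2L/\nu\le\alpha_0R^m-W^m+X+h/2.\tag{9}$$

The proportion $\mathrm{FDP}^m$ can rise only when layer $m$ discovers a group, so consider such a time $t$. The total number of rejections is at most $dR^m$. If no full test has been made up to and including $t$, then $V^m\le\nu dR^m\le\alpha_0R^m$.

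Otherwise, rules 1 and 2 ensure that $W^m(t-1)\ge h$. Since $\chi_t=0$, the wealth $W^m$ changes by at least $\alpha_0-2\nu\ge0$, so $W^m(t)\ge h$. Also $W^0\ge3h$ from the first full test on, which gives $3h+A\le dR^m$. Apply Lemma 1 with $h/2$ in place of $h$ and with $\sigma=\epsilon/d$. Then (9) yields
$$V^m\le\alpha_0R^m+X-h/2\le(\alpha_0+\epsilon+dZ)R^m,\qquad d\,\mathbb EZ\le\epsilon e^{-2}.$$
Hence $\mathbb E\max_mY^m\le\alpha_0+\epsilon+\epsilon e^{-2}+3\epsilon/2\le\alpha$.

*Power.* Delete from Algorithm 2 rule 1 and the conditions on $W^1,\dots,W^M$ in rule 2. What remains is Algorithm 1 for the single layer of individual hypotheses, with reserve $3h$. We show that along this simplified run, with probability at least $1-2\epsilon$,
$$W^m(t)\ge W^0(t)-h\quad\text{for all }m\text{ and }t\le T.\tag{10}$$
Since $W^0\ge3h$ from the first full test on, (10) implies by induction that the two runs coincide.

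Let $\zeta_s=\alpha_0\delta_s-\phi_s$. Let $D^m$ count the guard-account rejections at which layer $m$ was pending. From the definitions,
$$W^m-W^0=\alpha_0D^m+\sum_{s\in\mathcal J}\phi_s(1-\chi_{s^+})-\sum_{s\in\mathcal O}\zeta_s-2\nu D-\nu x^m.\tag{11}$$
Every $s\le t$ with $I_s=0$ follows the first rejection in its group. That rejection either lies in $\mathcal J$ or is counted by $D^m$, and at most $d-1$ members follow it. Therefore
$$x^m+D\le d\,(|\mathcal J|+D^m).\tag{12}$$

By (5), $\Delta_s\le\sqrt{L/s}$ for all $s\le T$, except with probability $3Te^{-L}$. Then (6) gives $\mathbb E_{s-1}\zeta_s\le Q(b_s)\le4\epsilon+4\sqrt{L/s}$ at full tests. Note that $\sum_{s\in\mathcal O}s^{-1/2}\le2\sqrt{x^m}$. By (8), outside a further event of probability $e^{-L}$,
$$\sum_{s\in\mathcal O}\zeta_s\le4\epsilon x^m+8\sqrt{Lx^m}+\frac{\nu x^m}2+\frac L\nu\le2\nu x^m+\frac{17L}\nu.$$

For the refunds, write
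$$\phi_s(1-\chi_{s^+})=\phi_s(\bar\pi-\chi_{s^+})+(1-\bar\pi)(\phi_s-\bar\pi b_s)+\bar\pi(1-\bar\pi)b_s.$$
The first two terms are martingale differences, at times $s^+$ and $s$ respectively. The function $G(u)-u$ is concave and vanishes at $1$, so $1-\bar\pi=2\{G(1/2)-1/2\}\ge G(\underline a)-\underline a\ge7\underline a$. The third term is thus at least $\underline a^2$. By (8), except with probability $2e^{-L}$,
$$\sum_{s\in\mathcal J}\phi_s(1-\chi_{s^+})\ge\underline a^2|\mathcal J|-\nu x^m-2L/\nu.$$

Insert both bounds in (11), and use $\alpha_0\ge\underline a^2=4d\nu$ and (12):
$$W^m-W^0\ge\underline a^2(|\mathcal J|+D^m)-4\nu(x^m+D)-19L/\nu\ge-h.$$
The total exceptional probability is at most $(3T+3MT)e^{-L}\le2\epsilon$. This proves (10).

By (3) with one layer, the regret of Algorithm 2 is at most $2\epsilon T+C_d(\epsilon T+h+\epsilon^{-\gamma})$. The stated $\epsilon$ gives $\epsilon T\le\sqrt T+T^\beta$, $\epsilon^{-\gamma}\le C_dT^\beta$ and $h\le C_d(\sqrt T+\log M)$. ∎

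### Proof of Theorem 4

Take $\pi_0=1/2$ and $F(u)=\min\{1,(u/a^*)^\beta\}$ with $a^*=\alpha/(1-\alpha)$. Assumption 2 holds, $\bar\pi=1/2$ and $Q(a^*)=0$. The regret is then the expected number of missed non-nulls.

Call $t$ a *candidate* if $p_t\le a^*$. All non-nulls are candidates, and a candidate is null with probability $\alpha$. Given the p-values and the procedure's randomization, the labels are independent, and $t$ is null with probability $\ell(p_t)=1/\{1+F'(p_t)\}$. The function $\ell$ is nondecreasing, and $cu^{1-\beta}\le\ell(u)\le1-c$ on $(0,a^*)$.

For $B\subseteq[T]$, let $R^*(B)$, $V^*(B)$ and $U(B)$ count its candidates, null candidates and unrejected candidates. Let $r(B)$ be the expected number of missed non-nulls in $B$. The upper bound on $\ell$ gives $\mathbb EU(B)\le Cr(B)$.

A layer *isolates* $B$ if the elements of $B$ are singleton groups and the rest of $[T]$ forms at most one group. Let $B'$ be an initial segment of $B$. At the end of $B'$, such a layer has at least $V^*(B')-U(B)$ false discoveries and at most $R^*(B')-V^*(B')+1$ true ones. Its FDP is therefore at least
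$$f(B')-\frac{4U(B)}{|B'|},\qquad f(B')=\frac{V^*(B')}{R^*(B')+1}\,\mathbf 1\{R^*(B')\ge|B'|/4\}.\tag{13}$$

In Steps 1–3, layer $m$ isolates a set $B$ of size $n\ge n_0$, where $n_0$ is a large constant. The variable $Y$ satisfies $Y\ge Y^m$ and $\mathbb EY\le\alpha$.

*Step 1: $r(B)\ge c\sqrt n$.* Let $B'$ be the first $\lfloor n/2\rfloor$ elements of $B$. The difference $V^*-\alpha R^*$ is a sum of bounded, centered i.i.d. terms. The indicator in (13) vanishes with exponentially small probability. So $\sqrt n\,(f(B')-\alpha,\,f(B)-\alpha)$ has bounded second moments and converges to a centered normal pair with unequal variances. The maximum of that pair has positive mean. By (13),
$$\alpha\ge\mathbb EY\ge\alpha+c/\sqrt n-Cr(B)/n,$$
which proves the claim. Using the claim and (13) again,
$$\mathbb E(Y-\alpha)_+\le\mathbb E(\alpha-Y)_+\le\mathbb E|f(B)-\alpha|+\frac{4\,\mathbb EU(B)}n\le\frac{Cr(B)}n.\tag{14}$$

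In Steps 2 and 3, suppose also that $B$ contains $J\le n^{1-\beta}$ disjoint blocks $B_j$ of size $q=\lfloor n/J\rfloor\ge n^\beta/2$. Suppose each $B_j$ is isolated by a layer $m_j$ with $Y^{m_j}\le Y$. The choice $J=1$, $B_1=B$ is always available.

*Step 2: $r(B)\ge cJn^\beta$.* Let $k=\lceil C_1\{1+r(B)/J\}\rceil$ for a large constant $C_1$. It suffices to show that $k\ge cn^\beta$, so we may assume $k\le q$. Let $u=c_1k^{-1/\beta}$, with $c_1$ so small that $kG(u)\le0.1$.

Call a block *good* if its first $k$ p-values all exceed $u$ and at least one of them is rejected. A block that is not good has, among its first $k$ elements, one of the following:

- a p-value at most $u$, which has probability at most $0.1$;
- fewer than $k/4$ candidates, which has probability at most $0.1$ for large $C_1$;
- at least $k/4$ unrejected candidates, which holds for at most $4\,\mathbb EU(B)/k\le0.1J$ blocks in expectation.

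By Markov's inequality, at least $J/2$ blocks are good with probability at least $0.4$.

Condition on the p-values and the randomization. The first rejections in the good blocks are null independently, each with probability at least $\ell(u)\ge ck^{-1/\gamma}$. If one of them is null, then $Y\ge1/2\ge\alpha+1/4$. So (14) gives
$$\min\{1,Jk^{-1/\gamma}\}\le Cr(B)/n\le CJk/n.$$
Thus $k\ge cn/J$ or $k^{1/\beta}\ge cn$. In both cases $k\ge cn^\beta$.

*Step 3: $r(B)\ge c\sqrt{nJ\log(eJ)}$.* By Step 1 we may assume that $J$ exceeds a large constant. We may also assume $r(B)\le c_2J\sqrt{q\log J}$ for a small constant $c_2$, since otherwise the claim holds.

Call a block *regular* if $R^*(B_j)\ge q/4$ and, summing over its candidates,
$$\sum\ell(p_t)\ge\alpha\{R^*(B_j)+1\},\qquad\sum\ell(p_t)\{1-\ell(p_t)\}\ge c_3q.$$
The variable $\{\ell(p_t)-\alpha\}\mathbf 1\{p_t\le a^*\}$ is centered and not constant. For small $c_3$, the central limit theorem and the law of large numbers show that a block is regular with probability tending to $1/2$ as $q\to\infty$. So at least $J/3$ blocks are regular with probability at least $3/4$.

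Also, $U(B)\le4\,\mathbb EU(B)$ with probability at least $3/4$. In that case all but at most $J/6$ blocks have $U(B_j)\le24\,\mathbb EU(B)/J\le Cc_2\sqrt{q\log J}$. Hence, with probability at least $1/2$, at least $J/6$ blocks have both properties.

Condition on such p-values and randomization, and put $z=\frac12\sqrt{\beta\log J}$. In each of these blocks, $V^*(B_j)$ is a sum of independent Bernoulli variables with total variance at least $c_3q$. Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem, the event
$$V^*(B_j)\ge\alpha\{R^*(B_j)+1\}+z\sqrt{c_3q}$$
has conditional probability at least $1-\Phi(z)-C/\sqrt q$. Since $q\ge J^\beta/2$, this is at least $J^{-\beta/4}\ge6/J$ for large $J$. These events are conditionally independent, so one occurs with conditional probability at least $1/2$. For small $c_2$, (13) then gives $Y-\alpha\ge c\sqrt{\log J/q}$. The claim follows from (14).

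*Step 4: the partitions.* In each construction, any spare layers repeat existing ones.

For (i), take $J=\min\{M,\lfloor T/n_0\rfloor\}$ disjoint sets of size $n=\lfloor T/J\rfloor$, each isolated by one layer. Apply Steps 1 and 2 to each set, with a single block and $Y=Y^m$. Summing gives $\mathrm{Reg}(T)\ge cJ(\sqrt n+n^\beta)$, which is the claim.

For (ii), let the first layer consist of singletons, and take $B=[T]$ and $Y=\max_mY^m$. If $M=1$, take $J=1$. Otherwise use further layers to isolate $J=\min\{M-1,\lfloor T^{1-\beta}\rfloor\}$ blocks. Steps 2 and 3 give the claim.

For (iii), let $J=\min\{\lfloor\log_2M\rfloor,\lfloor T/2\rfloor\}$. For each $S\subseteq[J]$, form the layer that merges the pairs $\{2j-1,2j\}$ with $j\in S$ and leaves all other hypotheses single. Steps 1 and 2, applied to the layer $S=\emptyset$, give $\mathrm{Reg}(T)\ge c(\sqrt T+T^\beta)$.

It remains to show that $\mathrm{Reg}(T)\ge cJ$ when $J\ge1$. Let $S$ be the set of pairs whose two members are both non-null. It is a function of the labels, so FDR control for each fixed label vector gives $\mathbb E\,\mathrm{FDP}^S(T)\le\alpha$.

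Write $V^*,R^*,U$ for the counts in $[T]$. Layer $S$ has at least $V^*-U$ false discoveries and at most $R^*-V^*-|S|$ true ones. Since $|S|\le R^*/2$, on the event $R^*\ge T/4$ we have
$$\mathrm{FDP}^S(T)\ge\frac{V^*-U}{R^*-|S|}\ge\frac{V^*}{R^*}+\frac{V^*|S|}{T^2}-\frac{8U}T.$$
Here $\mathbb E(V^*\mid R^*)=\alpha R^*$, and the product $V^*|S|$ has mean $J(T-2)a^*/8$. Taking expectations,
$$\alpha\ge\alpha+\frac{J(T-2)a^*}{8T^2}-\frac{C\,\mathrm{Reg}(T)}T-2\,\mathbb P(R^*<T/4).$$
The last probability is exponentially small in $T$. Hence $\mathrm{Reg}(T)\ge cJ$ for $T\ge T_0$. ∎
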